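# THE EXACT TRADEOFF BETWEEN SMOOTHNESS AND NEAR EPOCH DEPENDENCE IN THE EMPIRICAL PROCESS CENTRAL LIMIT THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much near epoch dependence (NED) is compatible with a central limit theorem (CLT) for empirical processes indexed by functions of smoothness $q>k/2$ on $R^k$. The observations form an $L^2$-bounded triangular array that is NED on an array with summable strong mixing numbers. Covariances of the process are assumed to converge. For Sobolev balls, we find a series condition on the NED numbers that is sufficient for the CLT. Whenever it fails, there is a stationary counterexample. For Besov balls with integrability index $p\ge2$ and bounded observations whose distributions are dominated by a common finite measure, we find the exact smoothness threshold for each NED size $-\beta\le-1/2$. In particular, for $k\ge 2$ and bounded identically distributed observations of NED size $-1/2$, Hölder classes need no more smoothness than they do under independence.

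Keywords: Besov space, central limit theorem, empirical process, near epoch dependence, series expansion, Sobolev norm, stochastic equicontinuity, strong mixing.

## 1. INTRODUCTION

This paper gives sharp central limit theorems (CLTs) for empirical processes that are indexed by smooth functions of near epoch dependent (NED) random vectors (rv's). The starting point is Theorem 4 of Andrews (1989). That theorem covers Sobolev classes of integer order $q>(k+1)/2$ on a bounded subset of $R^k$, for arrays that are NED of size $-1$ on a strong mixing array of size $-2$. For iid rv's the smoothness condition is $q>k/2$ (see Marcus (1985) and Nickl and Pötscher (2007)). The question is how much extra smoothness NED really requires.

We give two answers. Both assume $\delta=q-k/2>0$, summable mixing numbers, and, as in Andrews (1989), convergent covariances.

First, for Sobolev balls on all of $R^k$ and $L^2$-bounded arrays with arbitrary marginal distributions, we characterize the NED rates $\eta(s)$ that guarantee the CLT. When $\delta<1$ the condition is
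$$\sum_{s\ge1} s^{1/\delta-1}\eta(s)^2<\infty .$$
Theorem 1 gives the condition for every $\delta>0$. Any rate that violates it admits a bounded stationary counterexample. One consequence is that Andrews' theorem holds with $q>k/2$ in place of $q>(k+1)/2$.

Second, the extra smoothness depends on how the marginal distributions can concentrate. Suppose the rv's are bounded and NED of size $-\beta$, with $\beta\ge1/2$. Suppose their distributions are dominated by a measure that gives mass at most $Cr^\kappa$ to balls of radius $r$. For Besov balls with integrability index $p\in[2,\infty]$, Theorem 2 shows that the CLT holds for all such arrays if and only if
$$q\ \ge\ \frac{k-\kappa}{p}+\frac1{2\beta}.$$
When $k\ge2$, this adds nothing to $q>k/2$ for Hölder classes of identically distributed rv's, or for Sobolev classes of rv's with uniformly bounded densities.

The condition $q>k/2$ is known to suffice when the observations themselves are mixing. See Andrews (1989, Comment 1 to Thm. 4), Rio (2017, Thm. 8.1) for stationary sequences with summable strong mixing numbers, and Kuersteiner (2019) for absolutely regular sequences. Recent bracketing CLTs under mixing are given by Palm and Nagler (2025) and Dedecker, Kroll, Merlevède, and Wendler (2026). NED rv's, however, need not be mixing (Andrews (1984)).

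For non-mixing rv's, Hansen (1996) treats parametric classes. Phandoidaen and Richter (2022) treat general classes for causal functions of iid innovations. Under polynomial dependence their entropy is measured in a fractional power of the $L^2$ metric, which raises the required smoothness above $k/2$.

The closest approach to our first result uses Hilbert space-valued CLTs, such as those of Chen and White (1998) and Cuny (2017). For $\delta<1$, point evaluation is a Hölder map of order $\delta$ into the dual of the Sobolev space. A condition of Maxwell and Woodroofe (2000) type then reads $\sum s^{-1/2}\eta(s)^\delta<\infty$. This already gives the critical power $s^{-1/(2\delta)}$. What Theorem 1 adds is a strictly weaker condition and a proof that it cannot be weakened further. Theorem 2 improves the critical power itself when $\delta<1$ and either $p>2$ or $\kappa>0$.

As in Andrews (1989), the proofs use expansions and second moments rather than chaining. Section 2 gives variance bounds and a general criterion for the CLT. Section 3 states the two theorems and proves sufficiency. Section 4 contains an application and the examples that prove necessity.

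## 2. AN EMPIRICAL PROCESS CLT

### 2.1. *Variance Bounds with NED Random Variables*

Let $\{X_{ni}:i\le n,n\ge1\}$ be a triangular array of $R^k$-valued rv's. For a bounded Borel function $f$, put
$$\nu_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\big(f(X_{ni})-Ef(X_{ni})\big).\tag{2.1}$$
We also view $\nu_n$ as a signed measure, and write $M(f)=\int f\,dM$ for any finite signed measure $M$.

Let $\{V_{ni}:i\in Z,n\geq 1\}$ be a double array with strong mixing numbers
$$\alpha(s)=\sup|P(A\cap B)-P(A)P(B)|,\qquad s\ge1 .$$
The supremum is over $n$, $i$, $A\in\sigma(V_{nu}:u\le i)$, and $B\in\sigma(V_{nu}:u\ge i+s)$. Put $\alpha(0)=1$. Let $E_{i,s}$ denote conditional expectation given $(V_{n,i-s},\dots,V_{n,i+s})$. For a nonincreasing sequence $\eta(s)\to0$, define
$$b_t=\sum_{l\ge t}2^{l/2}\eta(2^l),\qquad t=0,1,\dots\tag{2.2}$$

**ASSUMPTION A.** (i) (Mixing) $\sum_s\alpha(s)<\infty$.

(ii) (NED) $\sup_{n,i}E|X_{ni}|^2<\infty$, *and* $\|X_{ni}-E_{i,s}X_{ni}\|_2\le\eta(s)$ *for all* $n$, $i\le n$, *and* $s\ge0$.

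(iii) (Weak dependence) $b_0<\infty$.

The array is *NED of size* $-\beta$ if A(ii) holds with $\eta(s)=O(s^{-\beta'})$ for some $\beta'>\beta$. Size $-1/2$ implies A(iii).

An *interval* is a set of consecutive integers in $\{1,\dots,n\}$. Its *$T$-blocks* are obtained by cutting it, from the left, into intervals of length $T$, the last of which may be shorter. The letters $C$ and $c$ denote positive constants that do not depend on $n$, on intervals, on block lengths, or on the scale $j$ introduced below.

We use Ibragimov's (1962) inequality: real rv's bounded by one, whose $\sigma$-fields have mixing coefficient $\alpha$, have covariance at most $4\alpha$ in absolute value. The first lemma is in the spirit of McLeish's (1975) inequality.

**LEMMA 1.** *Suppose A(i) holds. Let $Z_i$, for $i$ in an interval $I$, be real rv's with $|Z_i|\le1$, $\mathrm{Var}(Z_i)\le v^2$, and $\|Z_i-E_{i,s}Z_i\|_2\le e(s)\to0$. Then*
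$$\mathrm{Var}\Big(\sum_{i\in I}Z_i\Big)\le C|I|\Big[\sum_{s\ge0}\min\{\alpha(s),v^2\}+\Big(\sum_{l\ge0}2^{l/2}e(2^l)\Big)^2\Big].$$

**PROOF OF LEMMA 1.** Put $Z_i^l=E_{i,2^l}Z_i-EZ_i$ and $D_i^l=Z_i^{l+1}-Z_i^l$, so that $\|D_i^l\|_2\le e(2^l)$. Let $\sigma^2$ be the supremum of $|J|^{-1}E(\sum_{i\in J}Z_i^l)^2$ over $l\ge0$ and intervals $J\subset I$. It is finite.

Fix $L$ and $J$. For $i,u\in J$, let $l'$ be the smaller of $L$ and the least $l\ge0$ with $|i-u|<2^{l+3}$. Then
$$EZ_i^LZ_u^L=EZ_i^{l'}Z_u^{l'}+\sum_{l<L}1(|i-u|<2^{l+3})\,E\big(D_i^lZ_u^{l+1}+Z_i^lD_u^l\big).$$
The first term on the right is at most $\min\{1,v^2\}$. If $s=|i-u|\ge8$, then $2^{l'+2}\le s$, so this term is also at most $4\alpha(\lceil s/2\rceil)$.

For fixed $i$ and $l$, the indices $u\in J$ with $|i-u|<2^{l+3}$ form an interval of length at most $2^{l+4}$. The sum of $Z_u^{l+1}$ over this interval has $L^2$ norm at most $4\cdot2^{l/2}\sigma$. The terms $Z_i^lD_u^l$ are treated in the same way with $u$ fixed. Summing over $i,u$, using the Cauchy–Schwarz inequality, and taking the supremum over $L$ and $J$, we get
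$$\sigma^2\le C\sum_s\min\{\alpha(s),v^2\}+8\sigma\sum_l2^{l/2}e(2^l).$$
Solve this inequality for $\sigma$, and use $Z_i^L\to Z_i-EZ_i$ in $L^2$. □

**LEMMA 2.** *Suppose Assumption A holds. Let $W$ range over the $T$-blocks of an interval $I$.*

(a) *If $|Z_i|\le1$ and $Z_i=E_{i,T}Z_i$, then*
$$\mathrm{Var}\Big(\sum_IZ_i\Big)\le7\sum_W\mathrm{Var}\Big(\sum_WZ_i\Big)+C|I|.$$

(b) *If $|h|\le1$, $h$ has Lipschitz constant $L$, and $T=2^t$, then*
$$\mathrm{Var}\Big(\sum_Ih(X_{ni})\Big)\le C\sum_W\mathrm{Var}\Big(\sum_Wh(X_{ni})\Big)+C|I|(1+L^2b_t^2).$$

**PROOF OF LEMMA 2.** (a) Pairs of blocks whose positions differ by at most three contribute at most the first term. For all other pairs, $|i-u|>3T$, so $|\mathrm{Cov}(Z_i,Z_u)|\le4\alpha(\lceil|i-u|/3\rceil)$.

(b) Conditional expectation is the best $L^2$ approximation. Hence
$$\|h(X_{ni})-E_{i,s}h(X_{ni})\|_2\le\|h(X_{ni})-h(E_{i,s}X_{ni})\|_2\le L\eta(s).$$
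Put $Z_i=E_{i,T}h(X_{ni})$ and $R_i=h(X_{ni})-Z_i$. Lemma 1 applies to $R_i/2$ with $v=L\eta(T)$ and $e(s)=L\eta(\max\{s,T\})$. For every interval $J$ it gives
$$\mathrm{Var}\Big(\sum_JR_i\Big)\le C|J|\Big[\sum_s\min\{\alpha(s),L^2\eta(T)^2\}+L^2b_t^2\Big].\tag{2.3}$$
Apply (a) to $\{Z_i\}$, and apply (2.3) to $I$ and to each $W$. □

### 2.2. *Fidi Convergence*

Convergence of the finite dimensional (fidi) distributions rests on the following result. Its proof uses the classical blocking argument of Ibragimov (1962).

**PROPOSITION 1.** *Under Assumption A, for each bounded real Lipschitz function $h$, $\sup_n\mathrm{Var}(\nu_n(h))<\infty$ and*
$$E\exp(\mathrm iu\nu_n(h))-\exp\big(-u^2\mathrm{Var}(\nu_n(h))/2\big)\to0\quad\text{for all }u\in R.\tag{2.4}$$
*If $(X_{ni},V_{ni})=(X_i,V_i)$ is a strictly stationary sequence, then $\mathrm{Var}(\nu_n(h))$ converges.*

**PROOF OF PROPOSITION 1.** The variances are bounded by Lemma 1. The bracket in (2.3) tends to zero as $T\to\infty$. Both remaining assertions are preserved under $L^2$ approximation that is uniform in $n$. So we may replace the summands of $\nu_n(h)$ by $U_i=E_{i,T}h(X_{ni})-Eh(X_{ni})$, with $T$ fixed.

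These rv's are bounded and have mixing numbers at most $\alpha'(s)=\alpha(\max\{s-2T,0\})$. Their covariances are absolutely summable, which proves the assertion about stationary sequences. Also $s\alpha'(s)\to0$, because $\alpha'$ is monotone and summable.

Take four ordered indices with successive gaps $s_1,s_2,s_3$ and largest gap $s$. Splitting at the largest gap bounds the expectation of the product of the four $U_i$'s by $C\alpha'(s)+C\alpha'(s_1)\alpha'(s_3)$. Hence, uniformly over intervals $J$,
$$E\Big(\sum_JU_i\Big)^4\le C|J|^2+C|J|\sum_{s<|J|}(s+1)^2\alpha'(s)=o(|J|^3).\tag{2.5}$$

Cut $\{1,\dots,n\}$ into alternating large and small blocks of lengths $\lceil\sqrt n\rceil$ and $\lceil\epsilon\sqrt n\rceil$. The small blocks contribute variance at most $C\epsilon+o(1)$ to $n^{-1/2}\sum U_i$. The covariances between distinct large blocks contribute $o(1)$. The joint characteristic function of the large block sums differs from the product of their characteristic functions by at most $C\sqrt n\,\alpha'(\lceil\epsilon\sqrt n\rceil)\to0$. By (2.5), the fourth moments of the normalized large block sums add up to $o(1)$. Apply Lyapunov's theorem and let $\epsilon\to0$. □

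### 2.3. *Stochastic Equicontinuity and the CLT*

Let $\mathcal F$ be a uniformly bounded, equicontinuous class of real functions on $R^k$. Define
$$\rho(f,g)=\Big(\int(f(x)-g(x))^2e^{-|x|^2}dx\Big)^{1/2}.$$
By the Arzelà–Ascoli theorem, $(\mathcal F,\rho)$ is totally bounded.

**DEFINITION.** *$\{\nu_n\}$ is stochastically equicontinuous on $\mathcal F$ if, for every $\epsilon>0$,*
$$\lim_{r\downarrow0}\limsup_nP^*\Big(\sup_{f,g\in\mathcal F,\ \rho(f,g)<r}|\nu_n(f)-\nu_n(g)|>\epsilon\Big)=0.$$
*The CLT holds on $\mathcal F$ if $\nu_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a mean zero Gaussian process with uniformly $\rho$-continuous paths.*

Here $P^*$ is outer probability, and $E^*$ below is outer expectation.

**ASSUMPTION B** (Covariances). $S(f,g)=\lim_n\mathrm{Cov}(\nu_n(f),\nu_n(g))$ *exists and is finite for all* $f,g\in\mathcal F$.

**ASSUMPTION C** (Finite expansion). *For each $\epsilon>0$, there are finitely many bounded Lipschitz functions $h_u$, and bounded uniformly $\rho$-continuous functionals $c_u$ on $\mathcal F$, such that*
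$$\sup_nE^*\sup_{f\in\mathcal F}\Big|\nu_n(f)-\sum_uc_u(f)\nu_n(h_u)\Big|^2\le\epsilon .$$

Complex $h_u$ and $c_u$ may be used, since one can take real parts.

**PROPOSITION 2.** *Assumptions A and C imply stochastic equicontinuity on $\mathcal F$. Together with Assumption B, they imply the CLT on $\mathcal F$ with covariance function $S$. For a strictly stationary sequence $(X_i,V_i)$, Assumption B follows from A and C.*

**PROOF OF PROPOSITION 2.** Each process $f\mapsto\sum_uc_u(f)\nu_n(h_u)$ is stochastically equicontinuous, because the $\nu_n(h_u)$ have bounded variances. Chebyshev's inequality transfers this property to $\nu_n$.

By Assumption C, the conclusions of Proposition 1 extend to all finite linear combinations of members of $\mathcal F$. Polarization gives the last assertion. Under Assumption B, the Cramér–Wold device gives fidi convergence. Fidi convergence, stochastic equicontinuity, and total boundedness imply the CLT (van der Vaart and Wellner (1996, Thms. 1.5.4 and 1.5.7, Addendum 1.5.8)). □

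## 3. SMOOTH FUNCTIONS OF $R^k$-VALUED RANDOM VARIABLES

From now on, $q$ is real and $\delta=q-k/2>0$. Functions are identified with their continuous versions. The classes below are uniformly bounded and equicontinuous by the Sobolev embedding theorem.

For a class $\mathcal F$, let $\mathcal F_0=\mathcal F\cap C_c^\infty(R^k)$. We say that $\{\nu_n\}$ is *unbounded on* $\mathcal F_0$ if $\sup_{\mathcal F_0}|\nu_n(f)|$ is not $O_p(1)$. This rules out the CLT. Since $\nu_n$ is linear and our classes are balls, it also rules out stochastic equicontinuity.

"Young's inequality" refers to the fact that convolution with a summable sequence is bounded on $\ell^2$.

### 3.1. *Sobolev Classes with Arbitrary Marginal Distributions*

Put $e_\omega(x)=\exp(\mathrm i\omega'x)$. Let $\mathcal H^q$ be the class of real functions $f=\int\hat f(\omega)e_\omega\,d\omega$ with
$$\|f\|_{H^q}^2=\int|\hat f(\omega)|^2(1+|\omega|^2)^q\,d\omega\le1 .$$
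The tradeoff between smoothness and dependence is
$$\sum_{t\ge0}2^{t(1/\delta-1)}\,b_t^2<\infty.\tag{3.1}$$
It implies A(iii).

**THEOREM 1.** *Let $q>k/2$ and $\eta(s)\downarrow0$.*

(a) *If Assumptions A(i) and A(ii) and condition (3.1) hold, then $\{\nu_n\}$ is stochastically equicontinuous on $\mathcal H^q$. The CLT holds on every subclass of $\mathcal H^q$ that satisfies Assumption B.*

(b) *If (3.1) fails, there is a strictly stationary $[0,1]^k$-valued sequence that satisfies A(ii) with these $\eta(s)$ and with iid $\{V_i\}$, and for which $\{\nu_n\}$ is unbounded on $\mathcal H_0^q$. When $\delta\le1$, it can be chosen so that Assumption B and fidi convergence hold on $\mathcal H_0^q$.*

**Comments:** 1. By Young's inequality and the monotonicity of $\eta$, (3.1) takes the following forms. The last column refers to the rate $\eta(s)=s^{-1/(2\min\{\delta,1\})}(\log s)^{-a}$.

| Smoothness | Condition equivalent to (3.1) | Holds if and only if |
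|---|---|---|
| $0<\delta<1$ | $\sum_s s^{1/\delta-1}\eta(s)^2<\infty$ | $a>1/2$ |
| $\delta=1$ | $\sum_tb_t^2<\infty$ | $a>3/2$ |
| $\delta>1$ | $\sum_s s^{-1/2}\eta(s)<\infty$ | $a>1$ |

In the first row, the Hilbert space condition of Section 1 requires $a>1/\delta$.

2. Consider Andrews' setting: a class that is bounded in the Sobolev norm of integer order $(q,2)$ on a bounded open set $\mathcal X$ with minimally smooth boundary. Stein's (1970, p. 181) linear extension operator is bounded for that norm and for the $L^2$ norm. It maps the class into a multiple of $\mathcal H^q$, and makes $\rho$ equivalent to the $L^2(\mathcal X)$ metric. So Andrews' Theorem 4 holds for every integer $q>k/2$, with summable mixing numbers in place of size $-2$. Under its original condition $q>(k+1)/2$, the NED size $-1$ can also be replaced by $-1/2$.[1]

3. The proof of (a) tracks the fraction of pairs of observations in a time block that lie close together. This fraction decreases as the block grows and as the distance shrinks. The variance at each scale is bounded by a decrement of it, and the decrements telescope. The device resembles the energy increment argument of Szemerédi (1978).

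**PROOF OF THEOREM 1(a).** We verify Assumption C. Let $\Gamma_j$ be the $N(0,4^jI_k)$ distribution. For a finite signed measure $M$, define the Hilbert norm
$$\|M\|_j^2=\int|M(e_\omega)|^2\,\Gamma_j(d\omega)=\iint\exp(-4^j|x-y|^2/2)\,M(dx)M(dy).$$
The main step is to show that
$$\lim_{J\to\infty}\sup_n\sum_{j\ge J}4^{-\delta j}E\|\nu_n\|_j^2=0.\tag{3.2}$$

For an interval $W$, define measures by $M_W(f)=\sum_{i\in W}f(X_{ni})$ and $m_W=EM_W$. Fix $n$. With $W$ ranging over the $2^t$-blocks of $\{1,\dots,n\}$, put
$$G(t,j)=\frac1{n2^t}\sum_WE\|M_W\|_j^2,\qquad g(t,j)=\frac1{n2^t}\sum_W\|m_W\|_j^2,$$
$$N(t,j)=G(t,j)-g(t,j)=\frac1{n2^t}\sum_WE\|M_W-m_W\|_j^2 .$$
We have $0\le G\le1$, since $\|M_W\|_j\le|W|\le2^t$. The function $G$ is nonincreasing in $j$, since $M_W$ is a positive measure. Both $G$ and $g$ are nonincreasing in $t$, since $\|M+M'\|_j^2\le2\|M\|_j^2+2\|M'\|_j^2$.

Let $t'\ge t$. On each $2^{t'}$-block, apply Lemma 2(b) to the real and imaginary parts of $e_\omega$, with $L=|\omega|$. Integrating against $\Gamma_j$ and summing over blocks gives
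$$2^{t'}N(t',j)\le C_0\big[2^tN(t,j)+1+4^jb_t^2\big].\tag{3.3}$$
Choose an integer $r\ge1$ with $2^r\ge2C_0$. Taking $t'=t+r$ and rearranging, we obtain
$$N(t,j)\le2\big[N(t,j)-N(t+r,j)\big]+2^{-t}(1+4^jb_t^2).$$
Because $g$ is nonincreasing in $t$, the term in square brackets is at most $G(t,j)-G(t+r,j)$. When $2^{t'}\ge n$, the left side of (3.3) equals $E\|\nu_n\|_j^2$. Therefore, for all $t,j\ge0$,
$$E\|\nu_n\|_j^2\le2C_0\Big\{2^t\big[G(t,j)-G(t+r,j)\big]+1+4^jb_t^2\Big\}.\tag{3.4}$$

Fix an integer $u\ge1$ and put $t_j=\lfloor2\delta j\rfloor-u$. Take $J$ so large that $t_J\ge0$. With $K=\lceil(r+1)/(2\delta)\rceil$ we have $t_{j+K}\ge t_j+r$. The two monotonicity properties of $G$ give
$$\sum_{j\ge J}\big[G(t_j,j)-G(t_j+r,j)\big]\le\sum_{j\ge J}\big[G(t_j,j)-G(t_{j+K},j+K)\big]\le K .$$
Use (3.4) with $t=t_j$, and note that $4^{-\delta j}2^{t_j}\le2^{-u}$. This yields
$$\sum_{j\ge J}4^{-\delta j}E\|\nu_n\|_j^2\le2C_0\Big\{K2^{-u}+\sum_{j\ge J}\big(4^{-\delta j}+4^{(1-\delta)j}b_{t_j}^2\big)\Big\}.$$
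For fixed $u$, $4^{(1-\delta)j}$ is at most a constant times $2^{t_j(1/\delta-1)}$, and $t_j$ takes each value a bounded number of times. So the last series converges by (3.1). Letting $J\to\infty$ and then $u\to\infty$ proves (3.2).

Since $q>k/2$, $\hat f$ is integrable and $\nu_n(f)=\int\hat f(\omega)\nu_n(e_\omega)d\omega$. On the shell $2^{j-1}<|\omega|\le2^j$, the density of $\Gamma_j$ is at least $c2^{-jk}$. By the Cauchy–Schwarz inequality,
$$\sup_{f\in\mathcal H^q}\Big|\int_{|\omega|>2^J}\hat f(\omega)\nu_n(e_\omega)d\omega\Big|^2\le C\sum_{j>J}4^{-\delta j}\|\nu_n\|_j^2 .$$
By (3.2), we can fix $J$ so that the mean of the right side is as small as desired, uniformly in $n$.

Partition $\{|\omega|\le2^J\}$ into finitely many Borel cells $A_u$ of diameter at most $\theta$. Choose $\omega_u\in A_u$, and put $h_u=e_{\omega_u}$ and $c_u(f)=\int_{A_u}\hat f$. For $\omega\in A_u$, Lemma 1 applies to the real and imaginary parts of $(e_\omega-h_u)(X_{ni})/2$, with $v=C\theta$ and $e(s)=\min\{C\theta,2^J\eta(s)\}$. By dominated convergence, $E|\nu_n(e_\omega-h_u)|^2\to0$ as $\theta\to0$, uniformly in $n$, $u$, and $\omega\in A_u$. The Cauchy–Schwarz inequality now gives the bound in Assumption C.

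Finally, $c_u(f)$ is the $L^2(R^k)$ inner product of $f$ with a fixed square integrable function. Approximating that function by compactly supported ones shows that $c_u$ is bounded and uniformly $\rho$-continuous on $\mathcal H^q$. Proposition 2 completes the proof. □

### 3.2. *Besov Classes with Dominated Marginal Distributions*

For $2\le p\le\infty$, let $\mathcal B^{q,p}$ be the unit ball of the Besov space $B^q_{p,\infty}(R^k)$, with norm
$$\|f\|_{q,p}=\|f\|_{L^p}+\sup_{y\ne0}|y|^{-q}\,\|\Delta_y^{\lfloor q\rfloor+1}f\|_{L^p},\qquad\Delta_yf=f(\cdot+y)-f .$$
This space contains the Sobolev space of order $(q,p)$. For $p=\infty$ it contains the Hölder space of order $q$. Let $\beta\ge1/2$ and $0\le\kappa\le k$.

**ASSUMPTION D.** (i) (Boundedness) $X_{ni}\in[0,1]^k$.

(ii) (Weak dependence) *A(i) holds and $\{X_{ni}\}$ is NED of size $-\beta$.*

(iii) (Domination) *There are measures $\mu_n$ on $[0,1]^k$ such that $P(X_{ni}\in\cdot)\le\mu_n$ for all $i\le n$, and $\mu_n(B)\le Cr^\kappa$ for all $n$ and all balls $B$ of radius $r>0$.*

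Assumption D(iii) holds with $\kappa=0$ if the rv's in each row are identically distributed. It holds with $\kappa=k$ if they have uniformly bounded Lebesgue densities. It places no restriction on joint or conditional distributions.

**THEOREM 2.** *Let $q>k/2$, $2\le p\le\infty$, $\beta\ge1/2$, and $0\le\kappa\le k$. Consider the condition*
$$q\ge\frac{k-\kappa}p+\frac1{2\beta}.\tag{3.5}$$

(a) *If Assumption D and (3.5) hold, then $\{\nu_n\}$ is stochastically equicontinuous on $\mathcal B^{q,p}$. The CLT holds on every subclass of $\mathcal B^{q,p}$ that satisfies Assumption B.*

(b) *If (3.5) fails, there is a strictly stationary sequence that satisfies Assumption D with iid $\{V_i\}$, and Assumption B on $\mathcal B_0^{q,p}$, and for which $\{\nu_n\}$ is unbounded on $\mathcal B_0^{q,p}$.*

When $k\ge2$ we have $q>1$. Taking $\beta=1/2$, with $p=\infty$ or $\kappa=k$, gives the following.

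**COROLLARY 1.** *Let $k\ge2$ and $q>k/2$. Suppose $\{X_{ni}\}$ is $[0,1]^k$-valued and NED of size $-1/2$, and Assumptions A(i) and B hold. If the rv's in each row are identically distributed, the CLT holds on $\mathcal B^{q,\infty}$. If they have uniformly bounded densities, it holds on $\mathcal B^{q,p}$ for every $p\ge2$.*

**Comments:** 1. Without D(iii), even Hölder classes require $q\ge k/2+1/(2\beta)$. See Section 4.4.

2. Theorem 2 is exact on the scale of NED sizes. Unlike Theorem 1, it does not resolve logarithmic factors in $\eta$.

The proof uses wavelet expansions and random signs, as does Rio (2017, Ch. 8). We need the following standard result (Triebel (2006, Thms. 1.61 and 1.64)). There is a finite set $\Psi$ of compactly supported Lipschitz functions such that every $f\in\mathcal B^{q,p}$ has an expansion in the functions $\psi(2^jx-z)$, for $\psi\in\Psi$, $j\ge0$, and $z\in Z^k$. Each coefficient is the integral of $f$ against a bounded compactly supported function. The coefficients at level $j$ have $\ell^p$ norm at most $C2^{-j(q-k/p)}$. Since $q>k/p$, the expansion converges uniformly.

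Add to $\Psi$ a compactly supported Lipschitz function $\psi^0\ge0$ with $\psi^0\ge1$ on $[0,1]^k$, and give it zero coefficients. Let $\{\psi_\lambda:\lambda\in\mathcal I_j\}$ be the level $j$ functions whose supports meet $[0,1]^k$. Write $x_\lambda=2^{-j}z$ for their locations and $c_\lambda(f)$ for their coefficients. Each $\psi_\lambda$ is bounded by $C$, has Lipschitz constant at most $C2^j$, and vanishes outside a ball $B_\lambda$ of radius $C2^{-j}$ about $x_\lambda$. Each point lies in at most $C$ of the balls of level $j$.

We weight these functions according to $\mu_n$. Put $\theta=1-2/p$, $d=k-2(k-\kappa)/p$, and
$$u_j(x)=\int(2^{-j}+|x-y|)^{-k}\mu_n(dy),\qquad w_\lambda=u_j(x_\lambda)^{-\theta},\qquad[M]_j^2=\sum_{\lambda\in\mathcal I_j}w_\lambda M(\psi_\lambda)^2 .$$
For $\lambda\in\mathcal I_j$, the weights satisfy
$$w_\lambda\le C,\qquad\sum_{\lambda\in\mathcal I_j}u_j(x_\lambda)\le C(j+1)2^{jk},\qquad w_\lambda\,\mu_n(B_\lambda)\le C2^{-jd},\tag{3.6}$$
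$$w_\lambda\le Cw_{\lambda'}\quad\text{if }\lambda'\in\mathcal I_r,\ r\le j,\text{ and }|x_\lambda-x_{\lambda'}|\le C2^{-r}.\tag{3.7}$$
The first two bounds hold because $\mu_n$ has total mass between $1$ and $C$, and $\sum_{|z|\le C2^j}(1+|z|)^{-k}\le C(j+1)$. For the third, $u_j(x_\lambda)\ge c2^{jk}\mu_n(B_\lambda)$. So the product is at most $C2^{-jk\theta}2^{-j\kappa(1-\theta)}=C2^{-jd}$. Finally, (3.7) follows from $u_j(x_\lambda)\ge u_r(x_\lambda)\ge c\,u_r(x_{\lambda'})$.

Assume D and (3.5). Take $\beta'>\beta$ with $\eta(s)=O(s^{-\beta'})$, and put $\gamma=1/(2\beta')<1$. Condition (3.5) says that $\delta+d/2\ge1/(2\beta)>\gamma$. We can therefore fix $\delta_0\in(0,\delta)$ with $\gamma\le\delta_0+d/2$. Define the Hilbert seminorm
$$[M]^2=\sum_{j\ge0}4^{-j\delta_0}[M]_j^2 .$$
It is at most a constant times the total variation norm.

The next lemma bounds the effect on $[\,\cdot\,]$ of moving mass. It is related to the comparisons of negative Sobolev norms with Wasserstein distance in Loeper (2006) and Peyre (2018). Here the two measures being compared may both be atomic. Only the reference measure $m$ must be dominated.

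**LEMMA 3.** *Let $\Pi$ be a finite positive measure on $[0,1]^k\times[0,1]^k$ with marginals $M$ and $M'$. Let $m$ be a measure with $0\le m\le T\mu_n$. Then*
$$[M'-m]^2\le C[M-m]^2+CT\int|x-y|^{2\gamma}\,\Pi(dx,dy).$$

**PROOF OF LEMMA 3.** For $l\ge0$, let $\Pi_l$ be the restriction of $\Pi$ to $\{2^{-l-1}<|x-y|/\sqrt k\le2^{-l}\}$. Let $|\Pi_l|$ be its mass, and let $D_l$ be its second marginal minus its first. Then $M'-M=\sum_lD_l$.

Fix $j$ and $l$, and put $r=\min\{j,l\}$. Partition $[0,1]^k$ into dyadic cubes $Q$ of side $2^{-r}$. Each $Q$ has a level $r$ copy $\psi_Q$ of $\psi^0$ with $\psi_Q\ge1$ on $Q$. Let $w_Q$ be its weight. For $\lambda\in\mathcal I_j$, put
$$a_Q=\Pi_l(x\in Q),\qquad a_{Q\lambda}=\Pi_l\big(x\in Q,\text{ and }x\in B_\lambda\text{ or }y\in B_\lambda\big).$$
Then
$$|D_l(\psi_\lambda)|\le C\min\{1,2^{j-l}\}\sum_Qa_{Q\lambda}.$$
If $a_{Q\lambda}>0$, then $Q$ lies within $C2^{-r}$ of $x_\lambda$. So the sum has at most $C$ nonzero terms, and $w_\lambda\le Cw_Q$ for each of them by (3.7). Also $\sum_\lambda a_{Q\lambda}\le Ca_Q$, by bounded overlap. It follows that
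$$[D_l]_j^2\le C\min\{1,4^{j-l}\}\sum_Qw_Qa_Q^2 .$$

Now $a_Q\le M(\psi_Q)\le m(\psi_Q)+|(M-m)(\psi_Q)|$. Multiplying by $a_Q$ and using $ab\le(a^2+b^2)/2$ gives
$$a_Q^2\le2a_Q\,m(\psi_Q)+(M-m)(\psi_Q)^2 .$$
By (3.6), $w_Qm(\psi_Q)\le CT2^{-rd}$. Hence
$$[D_l]_j\le C\min\{1,2^{j-l}\}\Big((T|\Pi_l|)^{1/2}2^{-rd/2}+[M-m]_r\Big).$$

Put $y_l=(T|\Pi_l|)^{1/2}2^{-l\gamma}$ and $z_l=2^{-l\delta_0}[M-m]_l$. Summing over $l$ and using $\gamma\le\delta_0+d/2$, we get
$$2^{-j\delta_0}[M'-M]_j\le C\Big\{z_j+\sum_{l\ge j}2^{-(l-j)(1-\gamma)}y_l+\sum_{l<j}2^{-(j-l)\delta_0}(y_l+z_l)\Big\}.$$
By Young's inequality, $[M'-M]^2\le C\sum_l(y_l^2+z_l^2)$. Since $\sum z_l^2=[M-m]^2$ and $\sum y_l^2\le CT\int|x-y|^{2\gamma}d\Pi$, the lemma follows. □

Recall that $M_I$ is the counting measure of $\{X_{ni}:i\in I\}$ and $m_I=EM_I$.

**LEMMA 4.** *Under Assumption D and (3.5), for each $\zeta>0$ there is a constant $C_\zeta$ such that $E[M_I-m_I]^2\le C_\zeta|I|^{1+\zeta}$ for all $n$ and all intervals $I$.*

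**PROOF OF LEMMA 4.** Let $v(T)$ be the supremum of $T^{-1}E[M_I-m_I]^2$ over $n$ and $|I|\le T$. Then $v(1)<\infty$. Fix integers $T\ge1$ and $R\ge2$, and an interval $I$ with $|I|\le RT$.

Put $Y_i=E_{i,T}X_{ni}\in[0,1]^k$. By Jensen's inequality,
$$E|X_{ni}-Y_i|^{2\gamma}\le\eta(T)^{2\gamma}\le C/T.$$
Let $M'_W$ be the counting measure of $\{Y_i:i\in W\}$, and let $m'_W=EM'_W$. Note that $m_W\le|W|\mu_n$. We apply Lemma 3 three times.

First, let $W$ be a $T$-block of $I$. Take $\Pi$ to be the counting measure of the pairs $(X_{ni},Y_i)$, $i\in W$, and take $m=m_W$. Since the mean minimizes expected squared distance,
$$E[M'_W-m'_W]^2\le E[M'_W-m_W]^2\le CT(v(T)+1).$$
For independent symmetric signs $\epsilon_\lambda$, define
$$h=\sum_j2^{-j\delta_0}\sum_{\lambda\in\mathcal I_j}\epsilon_\lambda w_\lambda^{1/2}\psi_\lambda .$$
Then $|h|\le C$ for every choice of signs, and the average of $M(h)^2$ over the signs is $[M]^2$. Apply Lemma 2(a) to a constant multiple of $h(Y_i)$ and average over the signs. This gives
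$$E[M'_I-m'_I]^2\le7\sum_WE[M'_W-m'_W]^2+C|I|\le CRT(v(T)+1).$$

Second, take $\Pi$ to be the sum over $i\in I$ of the distributions of $(X_{ni},Y_i)$. Its first marginal is $m_I$. With $m=m_I$ we get
$$[m'_I-m_I]^2\le CR^2T.$$

Third, take $\Pi$ to be the counting measure of the reversed pairs $(Y_i,X_{ni})$, $i\in I$, and take $m=m_I$. This gives
$$E[M_I-m_I]^2\le CE[M'_I-m_I]^2+CR^2T.$$

Together these bounds show that $v(RT)\le C_1(v(T)+R)$, where $C_1\ge1$ depends on neither $R$ nor $T$. Choose $R$ with $R^\zeta\ge2C_1$. By induction, $v(R^l)\le(v(1)+R)R^{l\zeta}$ for all $l\ge0$. For a given interval $I$, use the least $l$ with $R^l\ge|I|$. □

**PROOF OF THEOREM 2(a).** The function $\sum_{\lambda\in\mathcal I_j}\epsilon_\lambda w_\lambda^{1/2}\psi_\lambda$ is bounded by $C$ and has Lipschitz constant at most $C2^j$. Apply Lemma 2(b) to it on $\{1,\dots,n\}$, and average over the signs. Lemma 4 and the inequality $[\,\cdot\,]_j\le2^{j\delta_0}[\,\cdot\,]$ then give, for every $t\ge0$,
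$$E[\nu_n]_j^2\le C\big(C_\zeta4^{j\delta_0}2^{t\zeta}+1+4^jb_t^2\big).$$
We have $b_t\le C2^{-t(\beta'-1/2)}$. Take $t=Kj$ for a fixed integer $K\ge1/(\beta'-1/2)$. Then take $\zeta$ so small that $\delta_1=\delta_0+K\zeta/2<\delta$. We obtain
$$\sup_nE[\nu_n]_j^2\le C4^{j\delta_1}.\tag{3.8}$$

Apply Hölder's inequality with exponents $p$, $2$, and $2/\theta$. By (3.6), for all $f\in\mathcal B^{q,p}$,
$$\Big|\sum_{\lambda\in\mathcal I_j}c_\lambda(f)\nu_n(\psi_\lambda)\Big|\le C2^{-j(q-k/p)}\,[\nu_n]_j\Big(\sum_{\lambda\in\mathcal I_j}u_j(x_\lambda)\Big)^{\theta/2}\le C(j+1)^{1/2}2^{-j\delta}[\nu_n]_j .$$
By (3.8), the $L^2$ norms of the right side are summable over $j$, uniformly in $n$. Truncating the expansion at a high level therefore verifies Assumption C. Assumption A follows from D, so Proposition 2 applies. □

## 4. EXAMPLES

### 4.1. *Linear Processes*

Let $X_i=F(\sum_{s\in Z}A_sV_{i-s})$. Here the $V_i$ are iid square integrable vectors, $F$ is a Lipschitz map into $[0,1]^k$ with $k\ge2$, and the matrices $A_s$ satisfy $\|A_s\|=O(|s|^{-a})$ for some $a>1$. The innovations may be discrete, and $\{X_i\}$ need not be strong mixing.

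We have $\eta(s)=O(s^{1/2-a})$, so $\{X_i\}$ is NED of size $-1/2$. Assumption B holds by the last part of Proposition 2. Corollary 1 gives the CLT on Hölder balls of every order $q>k/2$. By comparison, this bound on $\eta$ meets the conditions of Andrews' theorem only when $a>3/2$, and that theorem needs $q>(k+1)/2$.

### 4.2. *Necessity of Condition (3.1)*

**PROOF OF THEOREM 1(b).** Let $e_1$ denote the first coordinate vector. For $l\ge1$, put
$$\bar a_l=2^{l/2}\big(\eta(2^l)^2-\eta(2^{l+1})^2\big)^{1/2}.$$
Then $\eta(2^t)\le\sum_{l\ge t}2^{-l/2}\bar a_l$, and so $b_t\le C\sum_{l\ge t}\bar a_l$ for $t\ge1$. The failure of (3.1) implies
$$\sum_{t\ge1}2^{t(1/\delta-1)}\Big(\sum_{l\ge t}\bar a_l\Big)^2=\infty.\tag{4.1}$$

All of our examples have the form
$$X_i=F(Y_i)e_1,\qquad Y_i=\sum_{l\ge1}2^{-l}a_l\sum_{2^{l-1}<s\le2^l}\xi_{l,i-s}.$$
Here $0\le a_l\le\bar a_l$, the function $F:R\to[0,1]$ has Lipschitz constant at most one, the $V_i=(\xi_{l,i})_{l\ge1}$ are iid, and $\mathrm{Var}(\xi_{l,i})\le1$. Each lag occurs only once in $Y_i$, so
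$$\|X_i-E_{i,s}X_i\|_2^2\le\sum_{l:\,2^l>s}2^{-l}a_l^2\le\eta(s)^2.\tag{4.2}$$

*Case $\delta>1$.* By (4.1), $\sum\bar a_l=\infty$. Take $a_l=\bar a_l$ and $\xi_{l,i}=\xi_i\sim N(0,1)$, and let $F$ be the standard normal distribution function. The autocorrelations $r(s)$ of $\{Y_i\}$ are nonnegative, tend to zero, and have infinite sum. So $n^{-1}\mathrm{Var}(\sum_{i\le n}Y_i)\to\infty$.

As in Taqqu (1975), the Hermite expansion gives $F(Y_i)-1/2=cY_i+U_i$, with $c>0$ and $|\mathrm{Cov}(U_0,U_s)|\le Cr(s)^2$. Hence $\mathrm{Var}(\sum U_i)=o(\mathrm{Var}(\sum Y_i))$. Choose $f\in\mathcal H_0^q$ equal to a positive multiple of $x_1$ on $[0,1]^k$. Since $\sum Y_i$ is Gaussian, $|\nu_n(f)|\to\infty$ in probability.

*Case $\delta\le1$.* Here the innovations are rare shocks. We choose disjoint finite sets $\Lambda_m$ of levels $l$, probabilities $\pi_m$, and coefficients $a_l$ that vanish outside $\bigcup_m\Lambda_m$. Put
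$$A_m=\sum_{l\in\Lambda_m}a_l,\qquad x_m=\max_{l\in\Lambda_m}2^{-l}a_l\pi_m^{-1/2}.$$
We require
$$\sum_mA_m<\infty,\qquad\sum_m\pi_m2^{\max\Lambda_m}\le\frac12,\qquad\sum_mA_m^2\sum_{j\ge0:\ 2^{-j}\ge x_m}4^{(1-\delta)j}=\infty.\tag{4.3}$$
It is enough to make the second sum finite, since finitely many of the sets can then be discarded. Sets with $A_m=0$ are discarded as well.

Suppose $\delta<1$. Put $c_l=\min\{1,2^{l(1/\delta-1)}\bar a_l^2\}$ and $H_l=1+c_1+\dots+c_l$. By (4.1) and Young's inequality, $\sum c_l=\infty$. Take
$$\Lambda_l=\{l\},\qquad a_l^2=c_l2^{-l(1/\delta-1)},\qquad\pi_l=2^{-l}c_lH_l^{-1/(1-\delta)}.$$
Then $\sum a_l<\infty$ and $x_l^2=2^{-l/\delta}H_l^{1/(1-\delta)}\to0$. For large $l$, the $l$-th term of the third sum in (4.3) is at least a constant times $a_l^2x_l^{-2(1-\delta)}=c_l/H_l$. By the Abel–Dini theorem, $\sum c_l/H_l^a$ diverges for $a=1$ and converges for $a>1$. This gives (4.3).

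Suppose $\delta=1$. Put $L_m=(4/3)^m$, $\Lambda_m=\{l:L_m\le l<L_{m+1}\}$, and $\bar A_m=\sum_{\Lambda_m}\bar a_l$. The left side of (4.1) is at most $C\sum_mL_m(\sum_{m'\ge m}\bar A_{m'})^2$. Young's inequality then gives $\sum L_m\bar A_m^2=\infty$. Shrink the coefficients within each set so that $A_m=\min\{\bar A_m,L_m^{-1/2}\}$. Then $\sum A_m<\infty$ and $\sum L_mA_m^2=\infty$. Take $\pi_m=2^{-m-L_{m+1}}$. For large $m$,
$$x_m\le2^{-L_m/3+m/2}\le2^{-L_m/4},$$
so the inner sum in (4.3) is at least $L_m/4$. Again (4.3) holds.

Now let $B_{m,i}$ be independent Bernoulli$(\pi_m)$ rv's. Put $\xi_{l,i}=\pi_m^{-1/2}B_{m,i}$ for $l\in\Lambda_m$, and let $F(y)=\min\{\max\{y,0\},1\}$. By (4.3), $Y_i$ has finitely many nonzero terms almost surely, and has none with probability at least $1/2$. Its mean is finite by (4.2), (4.3), and the Cauchy–Schwarz inequality.

Since $\sum a_l<\infty$, the middle term of (4.2) supplies NED numbers that satisfy A(iii). By Proposition 1, Assumption B and fidi convergence hold on $C_c^\infty(R^k)$.

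Choose $\varphi\in C_c^\infty(R^k)$ such that $\varphi(ye_1)$ is nondecreasing in $y\ge0$ and equals $y/2-1$ on $[0,1]$. Put $f_j(x)=2^{-j\delta}\varphi(2^jx)$ for $j\ge0$. Then $\hat f_j(\omega)=2^{-j(\delta+k)}\hat\varphi(2^{-j}\omega)$. Consider the shell $2^{r-1}<|\omega|\le2^r$, or the unit ball when $r=0$. On it, the $L^2$ norm of $(1+|\omega|^2)^{q/2}\hat f_j$ is at most
$$C2^{(r-j)(\delta+k)}(1+2^{r-j})^{-\delta-k-1}\le C2^{-|r-j|}.$$
By Young's inequality, $\|\sum y_jf_j\|_{H^q}^2\le C\sum y_j^2$ for all finite real sequences $\{y_j\}$. Hence, for every $J$,
$$\sup_{f\in\mathcal H_0^q}\nu_n(f)^2\ge c\sum_{j\le J}\nu_n(f_j)^2.\tag{4.4}$$

Let $Z=\sum_{i\le n}f_j(X_i)$. Suppose $x_m\le2^{-j}$ and $0\le u\le n-2^{\max\Lambda_m}$. Changing $B_{m,u}$ from $0$ to $1$ raises the $Y_i$, $i\le n$, by amounts that are each at most $x_m$ and that add up to $A_m/(2\sqrt{\pi_m})$. No $f_j(X_i)$ decreases. When all other terms of $Y_i$ vanish, which has probability at least $1/2$, $f_j(X_i)$ rises by $2^{(1-\delta)j}/2$ times the increase in $Y_i$. Therefore
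$$E(Z\mid B_{m,u}=1)-E(Z\mid B_{m,u}=0)\ge\frac{2^{(1-\delta)j}A_m}{8\sqrt{\pi_m}}.$$
The $B_{m,u}$ are independent, so $\mathrm{Var}(Z)\ge\sum_{m,u}\mathrm{Var}(E(Z\mid B_{m,u}))$. Since $\pi_m\le1/2$, it follows that
$$S(f_j,f_j)\ge\frac1{128}\,4^{(1-\delta)j}\sum_{m:\ x_m\le2^{-j}}A_m^2 .$$

By (4.3), $\Sigma_J=\sum_{j\le J}S(f_j,f_j)\to\infty$. The sum in (4.4) converges in distribution to the squared norm of a centered Gaussian vector. This limit has mean $\Sigma_J$ and second moment at most $3\Sigma_J^2$. By the Paley–Zygmund inequality, it exceeds $\Sigma_J/2$ with probability at least $1/12$. Since $J$ is arbitrary, $\{\nu_n\}$ is unbounded on $\mathcal H_0^q$. □

### 4.3. *Necessity of Condition (3.5)*

**PROOF OF THEOREM 2(b).** Choose $\beta'>\beta$ with $q<(k-\kappa)/p+1/(2\beta')$, and put $T_j=\lceil2^{j/\beta'}\rceil$. Let $\mathcal J$ consist of the powers of two and of all $j\ge1$ with $\lfloor\kappa j/k\rfloor>\lfloor\kappa(j-1)/k\rfloor$. Then $n_j=|\mathcal J\cap[1,j]|$ satisfies $n_j\ge\kappa j/k-1$ and $n_j/j\to\kappa/k$.

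Let $\zeta_{j,a,i}$ be iid $N(0,1)$, and put $V_i=(\zeta_{j,a,i})_{j,a}$. For $a=1,\dots,k$, define the $a$-th coordinate of $X_i$ by
$$X_{i,a}=\sum_{j\in\mathcal J}2^{-j}\xi_{j,a,i},\qquad\xi_{j,a,i}=1\Big(\sum_{s=0}^{T_j-1}\zeta_{j,a,i-s}>0\Big).$$
The digits with $2^{j/\beta'}\le s$ are determined by $V_{i-s},\dots,V_i$. So $\eta(s)=O(s^{-\beta'})$, and D(ii) holds.

For fixed $i$, the digits are independent and fair. Each possible value of the digits up to place $j$ has probability $2^{-kn_j}\le2^k2^{-\kappa j}$, and confines $X_i$ to its own closed dyadic cube of side $2^{-j}$. A ball of radius $2^{-j}$ meets at most $C$ such cubes. So D(iii) holds, with $\mu_n$ the distribution of $X_i$. Proposition 1 gives Assumption B and asymptotic normality on $C_c^\infty(R^k)$.

Fix $j\in\mathcal J$. Modulo even integers, $2^jX_{i,1}=\xi_{j,1,i}+U_i$, where $U_i$ depends only on later digits. By Viète's product formula,
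$$|Ee^{\mathrm i\pi U_i}|\ge\prod_{t\ge1}\cos(\pi2^{-t-1})=2/\pi .$$
Choose $\phi_j$ with $E\cos(\pi U_i-\phi_j)\ge2/\pi$.

Mollify the indicator of the $2^{-j}$-neighborhood of the support of $X_i$ at scale $2^{-j}$. This gives $\chi_j\in C_c^\infty$ that equals one on the support of $X_i$ and has derivatives of order $r$ bounded by $C_r2^{jr}$. Its own support has volume $v_j\le C2^{k(n_j-j)}$. Put
$$g_j(x)=\chi_j(x)\cos(\pi2^jx_1-\phi_j).$$
With $r=\lfloor q\rfloor+1$, we have $\|\Delta_y^rg_j\|_{L^p}\le C\min\{1,2^j|y|\}^rv_j^{1/p}$. Hence
$$\|g_j\|_{q,p}\le C2^{jq}v_j^{1/p}\le2^{j(q-(k-\kappa)/p+o(1))}.$$

Given the whole sequence $(\zeta_{j,1,u})_{u\in Z}$, the conditional mean of $g_j(X_i)$ is $(1-2\xi_{j,1,i})E\cos(\pi U_i-\phi_j)$. The signs $1-2\xi_{j,1,i}$ have autocovariance $(2/\pi)\arcsin(1-|s|/T_j)$ at lags $|s|<T_j$, and zero at other lags. These autocovariances add up to at least $2T_j/\pi$. Conditioning does not increase variance, so $S(g_j,g_j)\ge(2/\pi)^3T_j$.

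Thus $f_j=g_j/\|g_j\|_{q,p}\in\mathcal B_0^{q,p}$ satisfies
$$S(f_j,f_j)\ge2^{2j(1/(2\beta')+(k-\kappa)/p-q+o(1))}\to\infty$$
as $j\to\infty$ in $\mathcal J$. Each $\nu_n(f_j)$ converges in distribution to $N(0,S(f_j,f_j))$. So $\{\nu_n\}$ is unbounded on $\mathcal B_0^{q,p}$. □

### 4.4. *Non-identical Distributions*

The last example shows that D(iii) cannot be dropped. Let $\beta\ge1/2$ and $0<\delta<1/(2\beta)$. Choose $\beta'>\beta$ with $\delta<1/(2\beta')$, and put $T_j=\lceil2^{j/\beta'}\rceil$.

For $n=2^{jk}T_j$, assign one $T_j$-block of $\{1,\dots,n\}$ to each dyadic cube $Q\subset[0,1]^k$ of side $2^{-j}$. On that block, put
$$X_{ni}=z_Q+2^{-j-2}\epsilon_Qe_1 .$$
Here $z_Q$ is the center of $Q$, the $V_{ni}$ are iid symmetric signs, and $\epsilon_Q$ is the first $V_{ni}$ of the block. For all other $n$, put $X_{ni}=0$.

The NED error is at most $2^{-j}$ for $s<T_j-1$ and is zero otherwise. So the array is NED of size $-\beta$. For each $f\in C_c^\infty$, $\mathrm{Var}(\nu_n(f))=O(4^{-j}T_j)\to0$, so Assumption B holds on $C_c^\infty$.

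Let $\varphi$ be smooth, odd, and supported in $(-1/2,1/2)^k$, with $\varphi(e_1/4)=1$. For any fixed signs $\sigma_Q$, put
$$f_\sigma(x)=2^{-jq}\sum_Q\sigma_Q\,\varphi(2^j(x-z_Q)).$$
Then $\|f_\sigma\|_{q,p}\le C$ for every $p\in[2,\infty]$, and $Ef_\sigma(X_{ni})=0$. On the event that $\epsilon_Q=\sigma_Q$ for all $Q$, every $f_\sigma(X_{ni})$ equals $2^{-jq}$. Therefore
$$\max_\sigma\nu_n(f_\sigma)=2^{-jq}\sqrt n=2^{-j\delta}T_j^{1/2}\to\infty .$$
So, for general arrays of NED size $-\beta$, Hölder classes need $q\ge k/2+1/(2\beta)$. For $k\ge2$, Corollary 1 shows that the whole excess over $k/2$ disappears when the rv's are identically distributed.

## FOOTNOTES

[1] Andrews imposes the NED bound only for $s<i\le n-s$. This does not affect Comment 2 to Theorem 1. Replace $X_{ni}$ by $E_{i,s_i}X_{ni}$, where $s_i=\min\{i-1,n-i\}$. The new array satisfies A(ii). The class $\mathcal H^q$ is uniformly Hölder of order $a=\delta$ if $\delta<1$, and of every order $a<1$ if $\delta\ge1$. So the expected supremum of the change in $\nu_n$ is at most $Cn^{-1/2}\sum_{s\le n}\eta(s)^a$. For suitable $a$, this tends to zero under the NED sizes in that comment. Covariances are handled by the same bound in $L^2$.
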